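# CQFedWAvg: Near-Optimal Time and Energy for Quantized Federated Learning under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can an edge computing system train a nonconvex model within given time and energy budgets? The convergence theorem of GQFedWAvg gives an upper bound for one algorithm, assuming bounded gradients and finite variance. We answer the question for all protocols, up to polylogarithmic factors in the budgets, when the model dimension is large. The workers may have arbitrary speeds and energy costs, and the gradient noise needs only a finite moment of order $p\in(1,2]$. We first give a finite-bit quantizer that transmits with probability proportional to the norm of a small input. Then, we build an algorithm on it, CQFedWAvg, and prove a convergence bound that improves on that of GQFedWAvg under weaker assumptions. Next, we choose its parameters in closed form and prove a matching converse that covers local steps, asynchrony, and arbitrary encodings. Finally, we derive the price of speed. In dimension $D$, training $k$ times faster than one worker takes $Dk^{2-2/p}$ uplink bits per descent step, up to logarithmic factors. This is sublinear in $k$ for every $p<2$.

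## I. Introduction

In federated learning (FL), a server and a set of workers train a model by exchanging messages, which are usually quantized. Li, Cui, and Lau [1] study FL when the workers have different processors and links. Their algorithm, GQFedWAvg, quantizes in both directions and weights the workers unequally. Their main theorem [1, Theorem 1] bounds its expected squared gradient norm, and they compute a KKT point for minimizing this bound under time and energy budgets. The theorem assumes bounded sample gradients, finite variance, and identically distributed samples. It does not say what the budgets actually permit. Related work approaches this question from three directions.

Firstly, time complexity has been studied under finite variance. Shadowheart SGD [2] chooses batch sizes, message counts, and weights for nonuniform workers. It is time-optimal, for a worst-case compressor, among methods that evaluate gradients at points chosen by the server. Tyurin [3] gives a nearly tight lower bound that also charges for the downlink, for zero-respecting methods with random sparsification. Faster methods exist under additional structure [4]. However, these works transmit real coordinates and have no energy budget.

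Secondly, the optimal sample complexity under a finite $p$-th moment is known [5], [6]. Wu and Luo [7] obtain the optimal time for nonuniform computing speeds. However, communication is free in their model.

Thirdly, information-theoretic lower bounds allow arbitrary messages in distributed estimation [8], [9] and in quadratic optimization [10]. These results do not cover workers that make their own nonconvex queries and decide privately how much energy to spend.

In summary, to our knowledge the jointly achievable time, energy, and error were not known in the setting of [1], with or without heavy tails. Our contributions are as follows.

- **Quantization Design:** We combine known quantization tools with a dead zone whose width controls how often a worker transmits.
- **FL Algorithm Design:** We prove a convergence theorem that needs neither bounded gradients nor finite variance (Theorem 1). For $p=2$, its bound is at most a constant times that of [1] for every parameter choice in [1]. Its noise term is smaller by a factor of order $\sqrt N$, where $N$ is the number of workers.
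- **Optimization of Algorithm Parameters:** We give an explicit condition on the budgets, testable in $O(N)$ operations. Up to logarithmic factors, it is sufficient for our algorithm (Theorem 2) and necessary for every protocol (Theorem 3).
- **Time–Energy Trade-off:** We show that $2-2/p$ is the exact exponent relating speed-up to communication energy (Corollary 2).

**Notation:** $\|\cdot\|$ is the Euclidean norm and $\mathbb I[\cdot]$ is the indicator function. The positive constants $c$ and $C$ depend only on $p$ and may change between lines. We write $A\lesssim B$ for $A\le CB$.

## II. System Model

### A. Federated Edge Learning

The server has index $0$, and the workers form the set $\mathcal N=\{1,\dots,N\}$. They seek a stationary point of $f:\mathbb R^D\to\mathbb R$. Worker $n$ draws independent copies of a sample $\zeta_n$ with loss $F(x;\zeta_n)$.

**Assumption 1 (Smoothness).** $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

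**Assumption 2 (Bounded $p$-th Moments).** For some $p\in(1,2]$ and $\sigma_n>0$, and for all $x$ and $n$,
$$\mathbb E\nabla F(x;\zeta_n)=\nabla f(x),\qquad \mathbb E\|\nabla F(x;\zeta_n)-\nabla f(x)\|^p\le\sigma_n^p .$$

The noise law may differ between workers. The assumptions of [1] imply Assumption 2 with $p=2$. For a target error $\varepsilon^2\le L\Delta$, define
$$K=\frac{L\Delta}{\varepsilon^2},\qquad S_n=\left\lceil(\sigma_n/\varepsilon)^{p/(p-1)}\right\rceil .$$
Roughly, $K$ is the number of descent steps needed, and $S_n$ is the number of samples worker $n$ would need for one step.

### B. Protocols

Worker $n$ performs one gradient evaluation at a time, starting whenever and at whichever point it chooses. An evaluation uses a fresh sample, lasts $h_n>0$ seconds, and costs $e_n\ge0$ joules.

The outgoing link of each node $n\in\{0\}\cup\mathcal N$ has slots of $1/r_n$ seconds. At the start of a slot, the node chooses $0$, $1$, or silence. The symbol is delivered at the end of the slot. A bit costs $\eta_n\ge0$ joules, and silence is free. Workers send to the server, and the server multicasts. Energy is charged when an action starts.

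All nodes share a random seed. In a *protocol*, each decision of a node is an arbitrary measurable function of the seed, the problem constants, and the node's observations so far. One node outputs the final model $\hat x$.

**Remark 1 (Relation to [1]).** The costs per gradient and per bit are those of [1], with $h_n=C_n/F_n$, $e_n=\alpha_nC_nF_n^2$, and $\eta_n$ equal to transmit power divided by rate. Unlike [1], we use a shared seed, do not charge for the server's arithmetic, and allow the output to be held by one worker.

## III. Quantization Scheme Design

In this section, we define the quantizer and state its properties. It combines random rounding to powers of two [11] with the signs of randomly rotated coordinates [12]. Its dead zone implements norm-proportional participation, an idea used for client sampling in [13].

Fix $b\in\{1,\dots,D\}$ and $0<\theta\le R$, and let $s=\lceil\log_2(R/\theta)\rceil$. Given $\|y\|\le R$, round $\|y\|$ at random to a neighboring point $M$ of $\{0,\theta,2\theta,4\theta,\dots,2^s\theta\}$, so that $\mathbb EM=\|y\|$. Use the shared seed to draw an independent, uniformly random orthonormal family $o_1,\dots,o_b$. Set
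$$Q(y;b,\theta,R)=\frac{M}{b\,c_D}\sum_{i=1}^b\operatorname{sgn}\langle o_i,y\rangle\,o_i,$$
where $c_D$ is the expected absolute value of one coordinate of $o_1$. If $M=0$, the sender stays silent. Otherwise, it sends $b+\lceil\log_2(s+1)\rceil$ bits.

**Lemma 1 (Properties of $Q$).** For $\|y\|\le R$:

(i) $\mathbb EQ=y$;

(ii) $\mathbb E\|Q\|^2\le\frac{2D}{b}(\|y\|^2+\theta\|y\|)$, and $\|Q\|\le3R\sqrt{D/b}$;

(iii) the sender transmits with probability at most $\|y\|/\theta$.

*Proof:* See Appendix A. ∎

## IV. Algorithm with Quantized Message Passing and Convergence Analysis

In this section, we first present censored quantized federated weighted averaging (CQFedWAvg). Then, we bound its error and its number of transmissions.

### A. CQFedWAvg

The adjustable parameters are:

- a worker set $\mathcal A\subseteq\mathcal N$ and an activation probability $\alpha\in(0,1]$;
- batch sizes $m_n\in\{1,\dots,S_n\}$ and weights $W_n\ge0$ summing to one, for $n\in\mathcal A$;
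- numbers of sign bits $b_n\in\{1,\dots,D\}$, for $n\in\{0\}\cup\mathcal A$;
- a step size $\gamma$ and a number of global iterations $K_0$.

For $n\in\mathcal A$, set
$$\nu_n=\frac{m_n}{S_n},\quad \lambda_n=4\cdot32^{p/(p-1)}\varepsilon S_n,\quad \theta_n=\varepsilon\nu_n^{-1/p},\quad R_n=34\varepsilon K+\lambda_n .$$
For the server, set $\theta_0=\varepsilon$ and $R_0=\frac3\alpha\sum_{n\in\mathcal A}W_nR_n\sqrt{D/b_n}$.

**Algorithm 1: CQFedWAvg.** All nodes set $x^{(1)}=0$. For $k_0=1,\dots,K_0$, with fresh randomness:

1. Each $n\in\mathcal A$ is active independently with probability $\alpha$. An active worker evaluates $m_n$ pairs $(G_i,G_i')$ of sample gradients at $x^{(k_0)}$ and forms
$$X_n=\frac1{m_n}\sum_{i=1}^{m_n}G_i\,\mathbb I\big[\|G_i-G_i'\|\le\lambda_n,\ \|G_i\|\le R_n\big].$$
2. An active worker sends $Q_n=Q(X_n;b_n,\theta_n,R_n)$. The server reads silence as $Q_n=0$.
3. The server forms $U=\alpha^{-1}\sum_nW_nQ_n$ and multicasts $g=Q(U;b_0,\theta_0,R_0)$.
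4. All nodes set $x^{(k_0+1)}=x^{(k_0)}-\gamma g$. If this point has norm greater than $32\Delta/\varepsilon$, they replace it by $0$.

The output is uniform on $\{x^{(1)},\dots,x^{(K_0)}\}$.

The difference $G_i-G_i'$ contains only noise, so Step 1 removes outliers without suppressing large true gradients. The reset in Step 4 replaces the bounded-gradient assumption.

**Lemma 2 (Bounded Quantization Inputs).** Under Assumption 1, every iterate satisfies $\|\nabla f(x^{(k_0)})\|\le34\varepsilon K$. Moreover, $\|X_n\|\le R_n$ and $\|U\|\le R_0$.

*Proof:* Smoothness gives $\|\nabla f(0)\|\le\sqrt{2L\Delta}$. By Step 4, the gradient norm is at most $\varepsilon\sqrt{2K}+32\varepsilon K\le34\varepsilon K$. The other claims follow from Step 1 and Lemma 1(ii). ∎

### B. Convergence Analysis

**Theorem 1 (Convergence of CQFedWAvg).** Suppose that Assumptions 1 and 2 hold, and let
$$\Xi=\frac D{b_0}\left(1+\frac1\alpha\sum_{n\in\mathcal A}\frac{W_n^2D}{\nu_nb_n}\right).$$
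There is $c_0=c_0(p)>0$ such that, for $0<\gamma\le c_0/(L\Xi)$,
$$\frac1{K_0}\sum_{k_0=1}^{K_0}\mathbb E\|\nabla f(x^{(k_0)})\|^2\le\frac{2\Delta}{\gamma K_0}+\frac{\varepsilon^2}8. \tag{1}$$
If also $\gamma K_0\ge4\Delta/\varepsilon^2$, then the error is at most $\varepsilon^2$, and the expected number of messages sent by worker $n$ is at most
$$6\alpha\,\nu_n^{2/p-1}K_0. \tag{2}$$

*Proof:* See Appendix B. ∎

By (2), when $p<2$, a worker with a small batch is silent in most of the iterations in which it computes.

We now compare (1) with [1, Theorem 1]. Suppose that GQFedWAvg runs $K_0$ global iterations, in each of which worker $n$ takes $K_n$ local steps with batch size $B$. Put $\bar M=B\sum_{n\in\mathcal N}K_n$.

**Corollary 1 (Comparison with GQFedWAvg).** Let $\sigma_n=\sigma$. With $K_0$ iterations, at most $2BK_n$ evaluations per iteration at worker $n$, and $D$ sign bits per message, CQFedWAvg attains
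$$\mathbb E\|\nabla f(\hat x)\|^2\lesssim\frac{L\Delta}{K_0}+\left(\frac{L\Delta\,\sigma^{p/(p-1)}}{K_0\bar M}\right)^{\frac{2p-2}{3p-2}}. \tag{3}$$
For $p=2$, initial gap $\Delta$, and every admissible parameter choice, the bound in [1, Theorem 1] is at least
$$\max\left\{\frac{2L\Delta}{K_0},\ \sqrt{\frac{8NL\Delta\sigma^2}{K_0\bar M}}\right\}. \tag{4}$$

*Proof:* Take $\mathcal A=\mathcal N$, $\alpha=1$, $m_n=\min(BK_n,S)$ with $S=S_n$, and $W_n\propto m_n$. Then $\Xi\le2+S/\bar M$. Theorem 1 gives error $\varepsilon^2$ whenever $K_0\ge4K\Xi/c_0$. This holds when $\varepsilon^2$ is a large constant times the right side of (3). If that value exceeds $L\Delta$, output $0$ instead.

For (4), let $\bar K=\sum_nW_nK_n$ for the weights of [1], and let $\Sigma$ be the sum of its step sizes. Its step size condition implies $L\gamma^{(k_0)}NW_nK_n\le1$, so $L\bar K\Sigma\le K_0$. The first term of its bound is therefore $2\Delta/(\bar K\Sigma)\ge2L\Delta/K_0$. By Cauchy–Schwarz, its third term satisfies
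$$\frac{L\sigma^2N\sum_nW_n^2K_n\sum_{k_0}(\gamma^{(k_0)})^2}{B\bar K\Sigma}\ge\frac{L\sigma^2N\bar K\Sigma}{K_0\bar M}.$$
The arithmetic–geometric mean inequality for these two terms completes the proof. ∎

Each message of GQFedWAvg has at least $2D+1$ bits. Ours has $D$ bits plus a doubly logarithmic number for the magnitude. The exponents in (3) are the known optimal ones [5], [6]. The step beyond [2] and [7] is (2), together with the characterization below.

## V. Optimization of Algorithm Parameters

In this section, we first state the budget problem over all protocols. Then, we solve it up to logarithmic factors.

### A. Performance Metrics and Problem Formulation

We call $(T_{\max},E_{\max},\varepsilon)$, with positive entries, *achievable* if some protocol does the following on every instance satisfying Assumptions 1 and 2. It stops by time $T_{\max}$, spends expected energy at most $E_{\max}$, and attains $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$.

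**Problem 1 (Optimal Use of the Budgets).** Determine the achievable triples, and find parameters that attain them.

### B. Solution

Let $t$ and $e$ be a time and an energy allowance for one descent step. Define
$$m_n=\min(\lfloor t/h_n\rfloor,S_n),\qquad b_n=\min(\lfloor tr_n\rfloor,D),\qquad \nu_n=m_n/S_n. \tag{5}$$
Fitting batches and messages to a common time allowance follows [2]. We assign worker $n$ a *value* and a *price*,
$$V_n=\frac{\nu_nb_n}D,\qquad P_n=\frac{De_nS_n}{b_n}+\frac{D\eta_n}{\nu_n^{2-2/p}}, \tag{6}$$
with $P_n=\infty$ if $V_n=0$. Let
$$\Phi(t,e)=\sum_{n:\,P_n\le e}V_n.$$
We call $(t,e)$ *sufficient* if at least one of the following holds:

- **(A)** some worker satisfies $S_nh_n\le t$ and $S_ne_n\le e$;
- **(B)** $D/r_0\le t$, $D\eta_0\le e$, and $\Phi(t,e)\ge1$.

Sufficiency is preserved when $t$, $e$, or $\varepsilon$ increases. Under (B), we run Algorithm 1 with (5) and
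$$\mathcal A=\{n:P_n\le e\},\quad \alpha=\frac1\Phi,\quad W_n=\frac{V_n}\Phi,\quad b_0=D,\quad \gamma=\frac{c_0}{2L},\quad K_0=\left\lceil\frac{8K}{c_0}\right\rceil. \tag{7}$$

**Theorem 2 (Achievability).** Let $\ell=1+\ln\ln(N+K+\max_nS_n)$. If $(t,e)$ is sufficient, then CQFedWAvg achieves $(C\ell Kt,\ C\ell Ke,\ \varepsilon)$. Under (A), it is run inside one worker.

*Proof:* See Appendix C. ∎

For the converse, put
$$\Omega=100\Big(N+K+T_{\max}\Big(r_0+\sum_{n\in\mathcal N}(r_n+1/h_n)\Big)\Big),\qquad\Lambda=\ln\Omega .$$

**Theorem 3 (Converse for All Protocols).** There is $c_*=c_*(p)$ with the following property. Suppose that $K\ge c_*$ and $D\ge\Lambda^{c_*}K$. If $(T_{\max},E_{\max},\varepsilon)$ is achievable, then
$$\left(\Lambda^{c_*}T_{\max}/K,\ \Lambda^{c_*}E_{\max}/K\right)$$
is sufficient.

The hard instances have bounded sample gradients. Their samples are identically distributed across workers if $p=2$ and all $\sigma_n$ are equal, or if all workers have the same parameters.

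*Proof:* See Appendix D. ∎

Thus, in this range of $D$, CQFedWAvg matches any protocol once both budgets are multiplied by $C\ell\Lambda^{c_*}$. For given budgets, the smallest $\varepsilon$ certified by Theorem 2 can be found by bisection, with $O(N)$ operations per test.

**Remark 2 (Scope).** For $p=2$ and equal $\sigma_n$, the converse holds under the four assumptions of [1, Theorem 1]. A dimension condition of the same form appears in [3]. For $p<2$ and unequal workers, the converse uses worker-dependent noise laws, as Assumption 2 permits. We do not claim optimality in that case if the laws are promised to be identical.

## VI. Analytical Results for Identical Workers

In this section, the workers have common parameters $h$, $e_{\rm c}$, $r$, $\eta$, and $S$. Substituting (5) and (6) shows that (B) is equivalent, up to constant factors in $t$ and $e$, to
$$t\ge h+\frac1r+\frac D{r_0}+\frac D{Nr}+\frac{hS}N+\sqrt{\frac{hSD}{Nr}}, \tag{8}$$
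$$e\ge D\eta_0+e_{\rm c}S\left(1+\frac D{rt}\right)+\eta D\left(1+\frac{hS}t\right)^{2-2/p}. \tag{9}$$
For $p=2$, (8) agrees with the time bound of [3]. Condition (9) identifies two energy costs of speed. Computing energy grows once a worker has no time to upload $D$ bits per step. Communication energy grows with an exponent set by the tails.

**Corollary 2 (Price of Speed).** Let $r,r_0\ge D/h$ and $1\le k\le\min(N,S)$. Error $\varepsilon^2$ is attainable in time $O(\ell hSK/k)$ with $O(\ell DKk^{2-2/p})$ expected uplink bits.

Conversely, let $T_{\max}=hSK/k$, and assume the conditions on $K$ and $D$ in Theorem 3. If $k>\Lambda^{c_*}$, then every protocol with error $\varepsilon^2$ needs at least $\Lambda^{-2c_*}DKk^{2-2/p}$ expected uplink bits in the worst case.

*Proof:* Set $\eta=1$ and $e_{\rm c}=\eta_0=0$, so that energy counts uplink bits. The pair $t=h\lceil S/k\rceil$, $e=Dk^{2-2/p}$ satisfies (B), and Theorem 2 applies.

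In Theorem 3, $t=\Lambda^{c_*}hS/k<hS$, so (A) fails. Since $\nu_n\le\Lambda^{c_*}/k$, condition (B) forces $\Lambda^{c_*}E_{\max}/K\ge D(k/\Lambda^{c_*})^{2-2/p}$. ∎

For example, $p=3/2$ gives order $DKk^{2/3}$ bits. With the same parameters but with every active worker transmitting, the count would be of order $DKk$.

## VII. Conclusion

We gave a convergence theorem for quantized FL that needs only a finite $p$-th noise moment, and showed that a closed-form parameter choice is near-optimal among all protocols in high dimension. Three design rules follow. First, workers should be selected by comparing one price with the energy allowance. Second, under heavy tails, workers with small batches should usually stay silent. Third, in the worst case, local steps help by more than logarithmic factors only when one worker can do the whole job. The logarithmic gap and the low-dimensional case remain open.

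## Appendix A: Proof of Lemma 1

For $y\ne0$, rotational symmetry gives $\mathbb E[\operatorname{sgn}\langle o_i,y\rangle o_i]=c_Dy/\|y\|$. This proves (i).

A standard Gaussian vector is an independent product of its norm and a uniform direction. Hence $\sqrt{2/\pi}\le c_D\sqrt D$. By orthonormality,
$$\|Q\|^2\le\frac{M^2}{bc_D^2}\le\frac{\pi D}{2b}M^2.$$
If $\|y\|\le\theta$, then $\mathbb EM^2=\theta\|y\|$. If $\|y\|$ lies between grid points $a$ and $2a$, then $\mathbb EM^2=3a\|y\|-2a^2\le\frac98\|y\|^2$. Also $M\le2R$. These facts prove (ii).

Finally, $\Pr(M\neq0)\le\mathbb EM/\theta$, which is (iii). ∎

## Appendix B: Proof of Theorem 1

Condition on the current iterate $x$, and write $\mu=\nabla f(x)$. We first bound the moments of a local estimate.

**Lemma 3.** For an active worker $n$,
$$\|\mathbb EX_n-\mu\|\le\frac{\|\mu\|+\varepsilon}{32},\qquad \mathbb E\|X_n\|^2\lesssim\frac{\|\mu\|^2+\varepsilon^2}{\nu_n},\qquad \mathbb E\|X_n\|\le3(\|\mu\|+\varepsilon)\nu_n^{1/p-1}.$$

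*Proof:* Drop the index $n$, and note that $\sigma\le\varepsilon S^{1-1/p}$. For one pair, put $Z=G-\mu$ and $Z'=G'-\mu$. Let $A$ be the event that $G$ is kept. By Lemma 2, $A$ holds whenever $\|Z\|,\|Z'\|\le\lambda/2$. Thus
$$\Pr(A^c)\le2(2\sigma/\lambda)^p\le32^{-p/(p-1)}/S.$$
Hölder's inequality gives
$$\mathbb E\big[\|G\|\,\mathbb I[A^c]\big]\le\|\mu\|\Pr(A^c)+\sigma\Pr(A^c)^{1-1/p}\le\frac{\|\mu\|+\varepsilon}{32}, \tag{10}$$
which proves the first claim.

On $A$, we have $\|Z\|^2\le\|Z\|^p(\|Z'\|+\lambda)^{2-p}$. By independence and Jensen's inequality,
$$\mathbb E\big[\|Z\|^2\mathbb I[A]\big]\le\sigma^p(\sigma+\lambda)^{2-p}\lesssim\varepsilon^2S.$$
Hence $\mathbb E\|X\|^2\le\|\mathbb EX\|^2+C(\|\mu\|^2+\varepsilon^2S)/m$, which proves the second claim.

For the third, symmetrize with independent signs $\epsilon_i$:
$$\mathbb E\Big\|\sum_iZ_i\Big\|\le2\,\mathbb E\Big\|\sum_i\epsilon_iZ_i\Big\|\le2\,\mathbb E\Big(\sum_i\|Z_i\|^2\Big)^{1/2}\le2\,\mathbb E\Big(\sum_i\|Z_i\|^p\Big)^{1/p}\le2\sigma m^{1/p}.$$
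Together with (10), this gives $\mathbb E\|X\|\le\|\mu\|+2\varepsilon\nu^{1/p-1}+(\|\mu\|+\varepsilon)/32$. ∎

Since $\theta_n=\varepsilon\nu_n^{-1/p}$, Lemmas 1–3 show that an active worker satisfies
$$\mathbb E\|Q_n\|^2\lesssim\frac{D(\|\mu\|^2+\varepsilon^2)}{\nu_nb_n},\qquad \Pr(n\text{ transmits})\le3\Big(1+\frac{\|\mu\|}\varepsilon\Big)\nu_n^{2/p-1}. \tag{11}$$
The workers are conditionally independent, so
$$\mathbb E\|U\|^2\le\|\mathbb EU\|^2+\alpha^{-1}\sum_nW_n^2\,\mathbb E\big[\|Q_n\|^2\mid n\text{ active}\big].$$
Applying Lemma 1 at the server yields
$$\|\mathbb Eg-\mu\|\le\frac{\|\mu\|+\varepsilon}{32},\qquad\mathbb E\|g\|^2\lesssim\Xi\,(\|\mu\|^2+\varepsilon^2). \tag{12}$$

Next, consider the $2L$-smooth potential $\tilde f(x)=f(x)+\varepsilon^2\|x\|^2/(1024\Delta)$. If $\|x\|>32\Delta/\varepsilon$, then $\tilde f(x)\ge\inf f+\Delta\ge\tilde f(0)$. So a reset never increases $\tilde f$. At every iterate, $\|\nabla\tilde f(x)-\mu\|\le\varepsilon/16$. By (12),
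$$\langle\nabla\tilde f(x),\mathbb Eg\rangle\ge\tfrac{31}{32}\|\mu\|^2-\tfrac{49}{512}\varepsilon\|\mu\|-\tfrac1{512}\varepsilon^2\ge0.9\|\mu\|^2-0.05\varepsilon^2 .$$
Choose $c_0$ so that $L\gamma\,\mathbb E\|g\|^2\le0.05(\|\mu\|^2+\varepsilon^2)$. Smoothness then gives
$$\mathbb E\big[\tilde f(x^{(k_0+1)})\mid x^{(k_0)}\big]\le\tilde f(x^{(k_0)})-\gamma\,(0.85\|\mu\|^2-0.1\varepsilon^2).$$
Summing over $k_0$ and using $\tilde f(0)-\inf\tilde f\le\Delta$ proves (1).

If $\gamma K_0\ge4\Delta/\varepsilon^2$, then (1) and Cauchy–Schwarz give $\sum_{k_0}\mathbb E\|\nabla f(x^{(k_0)})\|\le K_0\varepsilon$. Multiplying the second bound in (11) by $\alpha$ and summing proves (2). ∎

## Appendix C: Proof of Theorem 2

First, suppose that (B) holds. With (7), we have $\alpha^{-1}\sum_nW_n^2/V_n=1$. Thus $\Xi=2$, and both conclusions of Theorem 1 apply.

Also $R_0\le3\sum_nR_n$. Every ratio $R_n/\theta_n$, including the server's, is therefore at most $CN(K+\max_nS_n)$. Each magnitude takes $O(\ell)$ bits, so a message of node $n$ has $O(\ell b_n)$ bits.

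The evaluations in one iteration take at most $2t$ seconds. Since $b_n/r_n\le t$, fixed uplink and downlink phases of length $O(\ell t)$ suffice, including any wait for a slot boundary. By (2), the expected energy divided by $K_0$ is at most
$$C\ell\Big(D\eta_0+\alpha\sum_{n\in\mathcal A}\big(e_nm_n+\eta_nb_n\nu_n^{2/p-1}\big)\Big)=C\ell\Big(D\eta_0+\alpha\sum_{n\in\mathcal A}V_nP_n\Big)\le2C\ell e .$$
As $K_0\lesssim K$, the claim follows.

Now suppose that (A) holds for worker $n$. It runs Algorithm 1 with $\mathcal A=\{n\}$, $\alpha=1$, $m_n=S_n$, and $b_n=b_0=D$, simulating the server internally. Again $\Xi=2$. Each of the $O(K)$ iterations takes at most $2t$ seconds and $2e$ joules. ∎

## Appendix D: Proof of Theorem 3

We build a function with $J$ locks, where $J$ is of order $K$, that must be opened in sequence. Opening a lock requires a query correlated with a new high-dimensional key. Hidden chains and soft projections come from [14], [15]. Here all keys compete for one bounded register, so each lock requires order $D$ bits of information.

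We write $A\lessapprox B$ if $A\le\Lambda^CB$. Note that $\Lambda>5$. Also, $\Omega$ bounds $N$, $K$, the number of slots, and one plus the number of evaluations.

### 1) The hard function

Let $1\le J\le K$, $d=\lfloor D/2\rfloor$, and $d'=\lfloor D/(2J)\rfloor$. Write $x=(z,y_1,\dots,y_J)\in\mathbb R^d\times(\mathbb R^{d'})^J$, ignoring any remaining coordinates. Put
$$s(z)=\sqrt{1+\|z\|^2},\qquad \phi(z)=\nabla s(z)=z/s(z).$$
The map $\phi$ and its first two derivatives are bounded by absolute constants. Fix three smooth functions:

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1/8]$, and equals $1$ on $[1/4,\infty)$.
- $\beta:[0,\infty)\to[0,1]$ is nonincreasing, is constant on $[0,1/8]$ and on $[5,\infty)$, and has $\beta'\le-1/8$ on $[1/4,4]$.
- $\chi$ is nondecreasing, equals $0$ on $[0,2]$, and has $\chi'=1$ on $[3,\infty)$.

Let $a(l)$ equal $1$ for $l\le1/4$, $\sin^2(2\pi l)$ on $[1/4,1/2]$, and $0$ for $l\ge1/2$. It is $C^1$, and
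$$(a')^2=16\pi^2a(1-a). \tag{13}$$

Take keys $u_j\in\mathbb R^d$ and unit vectors $v_j\in\mathbb R^{d'}$. The keys are *admissible* if $0.9\le\|u_j\|\le1.1$ for all $j$. Put $l_j=\|y_j-v_j\|$, $a_j=a(l_j)$, $a_0=1$, and
$$w_j=a_{j-1}\prod_{i=j}^J(1-a_i),\qquad G_j=\langle\phi(z),u_j\rangle+\Psi(\langle\phi(z),u_j\rangle)\,\beta(l_j).$$
The hard function is
$$\bar f(x)=s(z)+\sum_{j=1}^J\big(\chi(\|y_j\|)-6a_j-w_jG_j\big).$$

**Lemma 4.** There are absolute constants $L_0\ge1$ and $\delta\in(0,1)$ such that, for admissible keys:

(i) $\sum_jw_j\le1$, and the derivatives in any unit direction satisfy $\sum_j|\dot w_j|\le4\pi$;

(ii) $\bar f$ is $L_0$-smooth, has bounded gradient, and satisfies $\bar f(0)-\inf\bar f\le9J$;

(iii) $\|\nabla\bar f(x)\|>\delta$ whenever $l_J\ge1/2$.

*Proof:* Let $\omega_1,\dots,\omega_J$ be independent Bernoulli variables with means $a_i$ and joint law $P$. Set $\omega_0=1$. Then $w_j$ is the probability that the last $1$ is at position $j-1$.

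Move along a line at unit speed. Apart from finitely many points, each $a_i$ is twice differentiable along the line, is locally constant if $a_i\in\{0,1\}$, and satisfies $|\ddot a_i|\lesssim\|\dot y_i\|^2$. For $0<a_i<1$, put
$$X_i=\frac{\dot a_i(\omega_i-a_i)}{a_i(1-a_i)}.$$
These variables are independent and centered. By (13), $\mathbb EX_i^2\le16\pi^2\|\dot y_i\|^2$. Moreover,
$$\dot P=P\sum_iX_i,\qquad \ddot P=P\Big(\big(\textstyle\sum_iX_i\big)^2-\sum_iX_i^2\Big)+\displaystyle\sum_i\ddot a_i\frac{\partial P}{\partial a_i}.$$
Since $\sum_\omega|\partial P/\partial a_i|=2$, we get $\sum_\omega|\dot P|\le4\pi$ and $\sum_\omega|\ddot P|\lesssim1$. This proves (i), and also $\sum_j|\ddot w_j|\lesssim1$.

We have $|G_j|\le2.1$, and the first two derivatives of $G_j$ are bounded by absolute constants. The terms $\chi(\|y_j\|)-6a_j$ act on disjoint blocks. Thus $\bar f$ is $C^1$ with bounded gradient, and its second derivative along any line is bounded by an absolute constant outside a finite set. This gives smoothness. Also $\bar f(0)=1$ and $\bar f\ge1-6J-2.1$, which proves (ii).

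For (iii), suppose that $a_J=0$ and $\|\nabla\bar f(x)\|\le\delta$. The partial derivative of $\sum_jw_jG_j$ in $a_i$ is a difference of two conditional expectations, so its absolute value is at most $4.2$. Therefore
$$\nabla_{y_i}\bar f=\chi'(\|y_i\|)\frac{y_i}{\|y_i\|}+\varkappa_i\frac{y_i-v_i}{l_i},\qquad \varkappa_i\ge|a'(l_i)|+w_i\Psi(\langle\phi,u_i\rangle)|\beta'(l_i)|.$$
Each term vanishes near the point where its denominator is zero. The two terms have nonnegative inner product, because the first vanishes for $\|y_i\|\le2$. Hence
$$\sum_i\big(\chi'(\|y_i\|)^2+\varkappa_i^2\big)\le\delta^2. \tag{14}$$
By (13) and (14), $\sum_i\min(a_i,1-a_i)\le\delta^2$. So $\omega$ equals the rounding of $(a_i)$ with probability at least $1-\delta^2$. Since $a_J=0$, some $j\le J$ has $w_j\ge1-\delta^2$ and $a_j\le1/2$.

For small $\delta$, the $z$-gradient now gives
$$\|\phi-A\,\phi'(z)u_j\|\le2\delta,\qquad A=1+\Psi'(\langle\phi,u_j\rangle)\beta(l_j)\in[1,C].$$
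Here $\phi'(z)=(I-zz^\top/s^2)/s$ has norm at most $1/s$, while $\|\phi\|^2=1-s^{-2}$. It follows that $s$ is bounded by an absolute constant. Multiplying by $\phi'(z)^{-1}=s(I+zz^\top)$ gives, for small $\delta$,
$$\|s^2z-Au_j\|\le2\delta s^3\le0.1.$$
Thus $s^2\|z\|\ge0.8$, so $\|z\|\ge1/2$ and $\|\phi\|\ge0.44$. In addition,
$$\frac{\langle z,u_j\rangle}{\|z\|}\ge\|u_j\|\frac{A\|u_j\|-0.1}{A\|u_j\|+0.1}\ge0.72.$$
Hence $\langle\phi,u_j\rangle>1/4$, and $\Psi(\langle\phi,u_j\rangle)=1$.

By (14), $\|y_j\|<3$. Together with $a_j\le1/2$, this gives $l_j\in[1/4,4]$. Then $\varkappa_j\ge(1-\delta^2)/8>\delta$, contradicting (14). ∎

Fix $J=\lfloor\delta^2K/(36L_0)\rfloor$ and $\lambda=2\varepsilon L_0/(\delta L)$. The function $f(x)=(2\varepsilon\lambda/\delta)\bar f(x/\lambda)$ satisfies Assumption 1. Its gradient norm exceeds $2\varepsilon$ wherever that of $\bar f$ exceeds $\delta$. We scale sample losses in the same way and work below in the unscaled coordinates.

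### 2) The noise

Put $t=4T_{\max}/J$, $e=32E_{\max}/J$, and $\kappa=\lceil\Lambda^{c_2}\rceil$. We choose $c_2$ large first, and $c_*$ large afterwards.

Suppose that the conclusion of the theorem fails. By monotonicity, $(\kappa t,\kappa e)$ is not sufficient. From now on, $m_n,b_n,\nu_n,V_n,P_n$ refer to the time allowance $\kappa t$. Let
$$\bar m_n=\min(\lfloor t/h_n\rfloor,\lfloor e/e_n\rfloor),$$
with $e/0=\infty$. Since (A) fails,
$$\kappa\bar m_n\le m_n\le S_n. \tag{15}$$

Divide the workers with $V_n>0$ into three classes.

- Class I has $P_n\le\kappa e$.
- Class II has $P_n>\kappa e$ and $b_n/S_n<2De_n/(\kappa e)$.
- Class III contains the rest. By (6), it has $\nu_n^{2-2/p}<2D\eta_n/(\kappa e)$.

Let $c_1\in(0,1)$ be a small constant and $\Gamma=(10^4\Lambda/c_1)^{p/(2p-2)}$. We take $\kappa>\Gamma$. Workers with $S_n<\Gamma$ receive exact gradients. By (15), they have $\bar m_n=0$. For every other worker, set
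$$\rho_n=\begin{cases}1,&p=2,\\ \max(\Gamma/S_n,\,1/m_n),&p<2,\text{ class III},\\ \Gamma/S_n,&\text{otherwise},\end{cases}\qquad H_n=c_1(S_n\rho_n)^{2-2/p}\ge10^4\Lambda .$$

A sample of worker $n$ consists of $B\sim\mathrm{Bernoulli}(\rho_n)$ and $g_1,\dots,g_J\sim\mathcal N(0,I_d/d)$, all independent. Any $g_j$ of norm greater than $2$ is replaced by $0$. We call $B=1$ a *hit*. The sample loss is
$$\bar F=\bar f-\sum_jw_j\langle\phi(z),U_j-u_j\rangle,\qquad U_j=\frac B{\rho_n}\big(u_j+\sqrt{H_n}\,g_j\big).$$
Its gradient is unbiased and bounded. By Lemma 4(i),
$$\|\nabla\bar F-\nabla\bar f\|\lesssim\max_j\|U_j-u_j\|\lesssim1+B\sqrt{H_n}/\rho_n.$$
The $L^p$ norm of the noise is thus at most $C\sqrt{H_n}\rho_n^{1/p-1}=C\sqrt{c_1}S_n^{1-1/p}$. Since $S_n\ge2$, we have $\sigma_n\ge\varepsilon S_n^{1-1/p}/2$. So Assumption 2 holds after scaling if $c_1$ is small. The theorem's claims on identical distributions can be read off this construction.

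Put $\bar k_n=\lceil2\rho_n\bar m_n+2\Lambda\rceil$. For the noisy workers,
$$\frac{\bar k_n}{H_n}\le10^{-3};\qquad \frac{\rho_n}{H_n}\lessapprox\frac1{S_n}\ \text{ in classes I, II};\qquad \frac{\bar k_n}{H_n}\lessapprox\nu_n^{2-2/p}\ \text{ in class III}. \tag{16}$$
Indeed, for $p<2$, (15) gives $\rho_n\bar m_n\le1$, so $\bar k_n\le3\Lambda$. The three bounds then follow from the definition of $H_n$. For $p=2$, use $H_n=c_1S_n$ and $\bar k_n\le2m_n/\kappa+3\Lambda$.

### 3) Reduction to one stage

Draw $u_j\sim\mathcal N(0,I_d/d)$ and uniform unit vectors $v_j$, all independently. Call a probability *negligible* if it is at most $\Omega^C\exp(-cd')$. Since $d\ge d'\ge\Lambda^{c_*}/4$, such probabilities are as small as we wish for large $c_*$.

We define a modified run in which the Gaussian vectors are not truncated. Let $\tau_0=0$. Let $\tau_j$ be the earliest completion time of an evaluation that starts at or after $\tau_{j-1}$ and has $\langle\phi(z),u_j\rangle>1/8$. Set $\tau_j=\infty$ if there is none by $T_{\max}$.

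*Stage $j$* is the interval $[\tau_{j-1},\tau_j)$. An evaluation started in stage $j$ is answered using $\bar F$ with $a_i$ replaced by $0$ for all $i\ge j$. Each stage uses a fresh array of samples. The modified run stops at $\tau_J$.

A stage-$j$ answer does not involve $u_i$ or $v_i$ for $i>j$. If its query has $\langle\phi(z),u_j\rangle\le1/8$, it does not involve $v_j$ either, and a noisy answer involves $u_j$ only through $U_j$. Hence all queries made before $\tau_i$ are determined without $v_i$. Likewise, if $\tau_J=\infty$, the output is determined without $v_J$.

For fixed $y$, the spherical cap bound gives $\Pr(\|y-v_i\|<1/2)\le\exp(-3d'/8)$. By a union bound and Gaussian norm concentration, the following all hold except with negligible probability:

- the keys are admissible, and no Gaussian vector used in the run needs truncation;
- every stage-$j$ query has $l_i\ge1/2$ for all $i\ge j$;
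- if $\tau_J=\infty$, the output has $l_J\ge1/2$.

On this event, the true and modified runs agree before $\tau_J$, because $a(l)=a'(l)=0$ for $l\ge1/2$.

Call a stage *cheap* if it ends, lasts at most $t$, and the actions started in it cost at most $e$.

**Lemma 5.** Each stage is cheap with probability at most $1/20$.

We first finish the theorem using Lemma 5. If $\tau_J<\infty$ and the energy spent is at most $8E_{\max}$, then at least half of the stages are cheap. By Markov's inequality, this has probability at most $1/10$. The probability that the keys are admissible and the true run spends more than $8E_{\max}$ is at most $1/8$.

So, with probability greater than $1/2$, the keys are admissible and the output has $l_J\ge1/2$. By Lemma 4(iii), $\|\nabla f(\hat x)\|>2\varepsilon$ on this event. Some admissible instance therefore has error greater than $\varepsilon^2$, contradicting achievability.

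### 4) Proof of Lemma 5

**An estimation game.** Fix $j$. Condition on the seed, all $v_i$, the keys $u_i$ with $i<j$, and the sample arrays of earlier stages. Condition also on the vectors $g_i$, $i<j$, in the array of stage $j$. This fixes $\tau_{j-1}$, which we may assume finite, and all pending answers and symbols. The vector $\vartheta=\sqrt d\,u_j$ is still standard Gaussian.

Let $Z_n$ be the sequence
$$\big(B_i,\ B_i(\vartheta+\sqrt{H_n}\,\xi_i)\big),\qquad i\le\bar m_n,\quad \xi_i\sim\mathcal N(0,I_d),$$
obtained from worker $n$'s stage-$j$ samples and cut off after its $\bar k_n$-th hit. It is empty if $\bar m_n=0$. By a Chernoff bound, the probability that some worker reaches $\bar k_n$ hits is at most $N\Omega^{-2}$.

Consider the following game on the window $[\tau_{j-1},\min(\tau_{j-1}+t,T_{\max})]$. Every new evaluation receives its stage-$j$ answer with the term containing $\Psi(\langle\phi,u_j\rangle)$ deleted. A worker halts when it would receive a sample beyond $Z_n$. The game is then a deterministic function of $Z_1,\dots,Z_N$, which are independent given $\vartheta$.

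Let $\mathcal W$ be the event that some evaluation in the game has $\langle\phi(z),\vartheta\rangle>\sqrt d/8$ and starts at a time by which at most $e$ energy has been spent in the window. If the stage is cheap and no worker reaches $\bar k_n$ hits, the game agrees with the modified run before $\tau_j$, so $\mathcal W$ occurs. It suffices to prove $\Pr(\mathcal W)\le0.03$.

Let $\mathcal L_n$ be the likelihood ratio of $Z_n$ under $\vartheta$ against $\vartheta=0$. Given $\vartheta$ and $k$ hits, $\ln\mathcal L_n$ is Gaussian with variance $k\|\vartheta\|^2/H_n$ and mean equal to half of that. By (16) and concentration of $\|\vartheta\|$, except with negligible probability,
$$\max_n\mathcal L_n\le\exp(d/500). \tag{17}$$
Also, if $\phi$ has norm at most one and is independent of $\vartheta$, then
$$\Pr\big(\langle\phi,\vartheta\rangle>\sqrt d/8\big)\le\exp(-d/128). \tag{18}$$
Since (B) fails, one of two cases holds.

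**Case 1: $D>\kappa tr_0$ or $D\eta_0>\kappa e$.** On $\mathcal W$, at most $D/\kappa$ server bits sent in the window have arrived when the successful evaluation starts. Pad this string with silence. For large $c_2$, there are at most $(2\Omega+1)^{D/\kappa}\le\exp(d/500)$ such strings.

For a fixed string, each query of worker $n$ is a function of $Z_n$. Change the law of $Z_n$ to its law at $\vartheta=0$, and use (17) and (18). Up to a negligible term,
$$\Pr(\mathcal W)\le\Omega\exp(2d/500-d/128),$$
which is itself negligible.

**Case 2: $\Phi(\kappa t,\kappa e)<1$.** The difficulty is that the energy spent on computing is private. We first stop the game by a rule that each worker can check alone. We then bound the information in the stopped transcript.

*Stopping rule.* Give each worker an independent exponential threshold with mean $100e$. Order the uplink slots contained in the window by starting time, breaking ties by index. The *bill* of a worker at one of its slots is the energy of its new evaluations answered by the start of that slot, plus that of its bits in the window up to and including that slot.

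At the first slot whose owner's bill exceeds its threshold, replace the symbol by $\bot$ and stop. Let $Y$ be the resulting transcript over $\{0,1,\text{silence},\bot\}$. Let $\mathcal C_n$ be worker $n$'s bill at its last non-$\bot$ slot in $Y$, or $0$ if there is none. Let $\pi_n$ be the probability that $n$ emits $\bot$.

Given the game, the probability of surviving through a slot at which the workers' latest bills total $E$ is $\exp(-E/(100e))$. Thus $\Pr(\sum_n\mathcal C_n\ge E)\le\exp(-E/(100e))$ for every $E>0$, and
$$\sum_n\mathbb E\,\mathcal C_n\le100e,\qquad\sum_n\pi_n\le1. \tag{19}$$
Moreover, the probability that $\mathcal W$ occurs but $\bot$ precedes the first successful evaluation is at most $0.01$. Otherwise, on $\mathcal W$, the successful query of worker $n$ is determined by $(Y,Z_n)$.

Below, the laws of $Y$ are conditional on the thresholds, and overall expectations average over them.

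*Factorization.* A transcript or prefix $y$ occurs exactly when $Z_n\in A_n(y)$ for every $n$. Here $A_n(y)$ is the set of data on which worker $n$, given the server's replies to $y$, produces its own symbols in $y$. Hence
$$P(y\mid\vartheta)=\prod_nq_n(y\mid\vartheta),\qquad q_n(y\mid\vartheta)=\Pr(Z_n\in A_n(y)\mid\vartheta).$$
Each $q_n$ is the product of the conditional probabilities of worker $n$'s symbols. As a function of $\vartheta$, it is smooth and either positive or identically zero.

Replace worker $n$'s conditional probabilities by any others, with product $\tilde q_n(y)$. The result is again a probability law on transcripts. Consequently,
$$\mathbb E\big[\tilde q_n(Y)/q_n(Y\mid\vartheta)\big]\le1. \tag{20}$$

The Gaussian logarithmic Sobolev inequality [16] states that, for smooth $\psi>0$ and standard Gaussian $\vartheta$,
$$\mathbb E\big[\psi\ln(\psi/\mathbb E\psi)\big]\le\tfrac12\mathbb E\big[\|\nabla\psi\|^2/\psi\big].$$
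As in [17], apply it to each $P(y\mid\cdot)$ and sum over $y$. The scores of successive symbols are martingale differences given $\vartheta$, so they are orthogonal. The mutual information, conditional on the thresholds, therefore satisfies
$$I(\vartheta;Y)\le\tfrac12\sum_nI_n,\qquad I_n=\mathbb E\|\nabla_\vartheta\ln q_n(Y\mid\vartheta)\|^2. \tag{21}$$
A worker without data or without slots has $I_n=0$. So only noisy workers in classes I–III contribute.

*One worker.* We adapt the sub-Gaussian score argument of [8], [9] to a random number of samples. For fixed $y$, let $N_n$ be the number of samples worker $n$ has received by the start of its last slot in $y$. This is a bounded stopping time, and $A_n(y)$ is determined by the first $N_n$ samples. Put
$$k_n=\sum_{i\le N_n}B_i\le\bar k_n,\qquad \Sigma_n=H_n^{-1/2}\sum_{i\le N_n}B_i\xi_i .$$
Given $\vartheta$, differentiation and optional stopping give $\nabla\ln q_n=\mathbb E[\Sigma_n\mid A_n(y)]$. They also give, for every $u\in\mathbb R^d$,
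$$\mathbb E\exp\big(\langle u,\Sigma_n\rangle-\|u\|^2k_n/(2H_n)\big)=1.$$
Restrict this expectation to $A_n(y)$ and apply Jensen's inequality:
$$\langle u,\nabla\ln q_n\rangle-\frac{\|u\|^2}{2H_n}\mathbb E[k_n\mid A_n(y)]\le\ln\frac1{q_n}.$$
Maximizing over $u$ and averaging over $(\vartheta,Y)$ yields
$$I_n\le\frac2{H_n}\mathbb E\Big[k_n\ln\frac1{q_n(Y\mid\vartheta)}\Big]. \tag{22}$$
By the factorization, $N_n$ evaluated at $y=Y$ is also a stopping time once the other workers' data are fixed. Wald's identities give
$$\mathbb Ek_n=\rho_n\mathbb EN_n,\qquad I_n\le\mathbb E\|\Sigma_n\|^2=d\,\mathbb Ek_n/H_n. \tag{23}$$

*Classes I and II.* We claim that
$$I_n\lessapprox b_n\mathbb EN_n/S_n+1/\Omega. \tag{24}$$
For $b_n=D$, this follows from (16) and (23). For $b_n<D$, the worker has at most $b_n$ slots in the window. Use uniform symbols in (20). Then $X=\ln(1/q_n)-b_n\ln4$ satisfies $\mathbb E\exp(X)\le1$, so $\mathbb E(X-\Lambda)_+\le1/\Omega$. By (22),
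$$I_n\le\frac2{H_n}\Big((b_n\ln4+\Lambda)\mathbb Ek_n+\frac{\bar k_n}\Omega\Big),$$
and (24) follows from (16) and (23).

In class I, (15) gives $b_nN_n/S_n\le DV_n/\kappa$. These bounds sum to $D\Phi/\kappa<D/\kappa$.

In class II, we have $e_nN_n\le\mathcal C_n$ unless $n$ emits $\bot$. We always have $b_nN_n/S_n\le D/\kappa$. Hence
$$\frac{b_n\mathbb EN_n}{S_n}\le\frac{2D}{\kappa e}\mathbb E\,\mathcal C_n+\frac D\kappa\pi_n .$$

*Class III.* Let $M_n$ be the number of worker $n$'s bits in $Y$, so that $\eta_nM_n\le\mathcal C_n$. In (20), give each non-silent symbol probability $\Omega^{-2}$. Jensen's inequality yields
$$\mathbb E\ln(1/q_n)\le\mathbb E\ln(1/\tilde q_n)\le2\Lambda(\mathbb EM_n+\pi_n)+6/\Omega.$$
This accounts for information carried by the timing of transmissions. By (16), (22), and the definition of class III,
$$I_n\lessapprox\nu_n^{2-2/p}\,\mathbb EM_n+\pi_n+\frac1\Omega\le\frac{2D}{\kappa e}\mathbb E\,\mathcal C_n+\pi_n+\frac1\Omega .$$

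Summing over the three classes and using (19) and (21), we obtain $I(\vartheta;Y)\lessapprox D/\kappa+1$. The hidden power of $\Lambda$ does not depend on $c_2$. For large $c_2$ and $c_*$, it follows that
$$I(\vartheta;Y)+1\le10^{-5}d. \tag{25}$$

*From information to queries.* For each $n$, define a reference law of $(\vartheta,Y,Z_n)$ as follows. Draw $\vartheta$ and $Y$ independently from their marginals. Then draw $Z_n$ from its law at $\vartheta=0$, conditioned on $A_n(Y)$. The true law has density
$$\frac{P(Y\mid\vartheta)}{P(Y)}\cdot\mathcal L_n\cdot\frac{q_n(Y\mid0)}{q_n(Y\mid\vartheta)}$$
with respect to this reference law.

The first factor is the same for all $n$. Its logarithm has mean $I(\vartheta;Y)$. The negative part of this logarithm has mean at most $1$, since the reciprocal of the factor has mean at most $1$. By (25) and Markov's inequality, the first factor exceeds $\exp(d/500)$ with probability at most $0.005$.

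By (17) and (20), the other two factors are at most $\exp(d/500)$ for all $n$, except with negligible probability. Under the reference law, every query determined by $(Y,Z_n)$ satisfies (18). A union bound over the queries gives
$$\Pr(\mathcal W)\le0.01+0.005+\Omega\exp(3d/500-d/128)+\text{negligible}\le0.03 .$$
This proves Lemma 5, and hence Theorem 3. ∎
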